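\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[textwidth=5.5in,textheight=9in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\as}{\alpha^{\star}}
\newcommand{\ds}{\delta^{\star}}
\newcommand{\ts}{t^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MZ}{\mathcal{M}_{Z}}
\newcommand{\ball}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inr}{inr}
\DeclareMathOperator{\sign}{sign}

\title{The Sample Complexity of Early-Stopped Mirror Descent\\
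with the Best Mirror Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The excess risk of early-stopped mirror descent is controlled by a Bregman ball
that is centered at the unknown target and need not be convex.
Va\v{s}kevi\v{c}ius, Kanade and Rebeschini, who proved this, asked whether the
method can therefore solve problems that explicit regularization cannot. We
determine what the best mirror map can do in linear regression with random
design. For a finite class of targets and any design with a density, we compute
the optimal probability of noiseless recovery exactly. It equals that of the
best convex regularizer. For Gaussian designs and any compact class $\Theta$, we
identify a sharp threshold $\ds(\Theta)$ on the sample size. Below it every
mirror map fails at every stopping time, and above it one mirror map succeeds on
the whole class. The threshold never exceeds $2\log|\Theta|$, and for sparse
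vectors it is the Donoho--Tanner threshold. We also prove a converse to the known
risk bounds: if mirror descent attains squared error $\eps^{2}$ in and out of
sample from $n$ observations with noise variance $\sigma^{2}$, then explicit
regularization with the same mirror map attains $O(\eps^{2}+\sigma^{2}n/N)$ from
$N\geq1.01n$ observations. The second term is necessary. On binary signals, a
polynomial-time mirror descent has excess risk $O(1/n)$ while every convex
regularizer, however it is tuned, has excess risk $\Omega(1/\log n)$.
\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent pairs $(x_{i},y_{i})\in\R^{d}\times\R$
with $y_{i}=\ip{\as}{x_{i}}+\sigma\xi_{i}$, where the $\xi_{i}$ are standard
Gaussian and independent of the inputs. The target $\as$ belongs to a known
class $\Theta\subseteq\R^{d}$, which need not be convex. Let $Z\in\R^{n\times d}$
have rows $x_{i}$, so that the empirical risk is
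\[
  R_{n}(\alpha)=\tfrac1n\norm{Z\alpha-y}^{2}.
\]
Throughout, $\norm{\cdot}$ is the Euclidean norm of a vector or the operator norm
of a matrix. We call the design \emph{Gaussian} if $x_{i}\sim N(0,I_{d})$. The
excess risk of $\alpha$ is then $\norm{\alpha-\as}^{2}$. Any other known
invertible covariance reduces to this case by a linear change of variables.

The classical way to exploit $\Theta$ is \emph{explicit regularization}: one
chooses a convex function and uses it as a penalty or a constraint. The number of
Gaussian samples that a given convex function needs is known precisely
\cite{crpw,almt}. \emph{Implicit regularization} instead uses the convex function
as a mirror map, runs mirror descent on $R_{n}$, and stops early.

Va\v{s}kevi\v{c}ius, Kanade and Rebeschini \cite{vkr} bounded the excess risk of
the second method by the offset complexity of the set
$\{\alpha:D_{\psi}(\as,\alpha)\leq D_{\psi}(\as,\alpha_{0})\}$, where $\psi$ is
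the mirror map and $\alpha_{0}$ the initialization. In their closing section they
point out that this set may be non-convex and has an unknown center and radius.
They suggest that early stopping might therefore solve problems that explicit
regularization cannot solve tractably. An upper bound for a particular $\psi$
cannot settle this. One needs to know how far the guarantees can be pushed when
the mirror map, the initialization, the step-sizes and the stopping time are all
chosen optimally.

In this paper we solve that optimization problem at the level of sample
complexity, with the sharp constant and for arbitrary compact classes. For
Gaussian designs, the answer to the question of \cite{vkr} turns out to depend on
the accuracy required. To fit the data and estimate $\as$ to within the noise
level, early stopping saves at most a vanishing fraction of the samples. Below
the noise level, it can beat every convex regularizer by a factor of order $n$ in
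excess risk.

\subsection{Background}

We write $\ball(\alpha,r)$ for the closed Euclidean ball, $\Pi_{K}$ for the
projection onto a closed convex set $K$, and $g$ for a standard Gaussian vector
in $\R^{d}$. Appendix~\ref{app:notation} collects the notation.

\paragraph{Mirror descent.}
A \emph{mirror map} is a strictly convex differentiable function $\psi$ on an
open convex subset of $\R^{d}$ whose gradient is onto $\R^{d}$. Its Bregman
divergence is $D_{\psi}(\alpha',\alpha)=\psi(\alpha')-\psi(\alpha)
-\ip{\nabla\psi(\alpha)}{\alpha'-\alpha}$, and the iterates with step-size $\eta$
are defined by
$\nabla\psi(\alpha_{t+1})=\nabla\psi(\alpha_{t})-\eta\nabla R_{n}(\alpha_{t})$.
The pair $(\psi,\alpha_{0})$ may depend on $\Theta$, $n$, $\sigma$ and the law of
the inputs, but it is chosen before the data are seen. As is well known
\cite{glss}, all iterates lie in
\[
  \MZ=\{\alpha:\nabla\psi(\alpha)-\nabla\psi(\alpha_{0})
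  \text{ is in the row space of }Z\}.
\]
This remains true in continuous time, with arbitrary step-sizes, with
mini-batches, and with any other differentiable loss of the predictions. Our
lower bounds concern the whole of $\MZ$. They therefore cover all these variants
and all stopping times, including those that depend on $\as$.

\paragraph{The offset condition.}
Following \cite{lrs,vkr}, put
\[
  O_{n}(\alpha,\alpha')=R_{n}(\alpha)-R_{n}(\alpha')
  +\tfrac1n\norm{Z(\alpha-\alpha')}^{2}
  =\ip{\nabla R_{n}(\alpha)}{\alpha-\alpha'}.
\]
We use the following case of \cite[Theorem 2]{vkr}. Let $\psi$ be $2$-strongly
convex in the Euclidean norm and let $\eta\leq n/\norm{Z}^{2}$. For every
$\alpha'$ and $\gamma>0$ there is a finite time $\ts$ such that
\begin{equation}\label{eq:vkr}
  O_{n}(\alpha_{\ts},\alpha')\leq\gamma^{2}
  \quad\text{and}\quad
  D_{\psi}(\alpha',\alpha_{t})\leq D_{\psi}(\alpha',\alpha_{0})+\eta R_{n}(\alpha')
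  \ \text{ for all }t\leq\ts.
\end{equation}

\paragraph{Statistical dimension.}
The Gaussian width of a set $T$ is $w(T)=\E\sup_{v\in T}\ip{g}{v}$. The
statistical dimension \cite{almt} of a closed convex cone $C$ with polar
$C^{\circ}$ is
\[
  \delta(C)=\E\norm{\Pi_{C}g}^{2}=\E\dist^{2}(g,C^{\circ})
  =\E\sup_{v\in C}\{2\ip{g}{v}-\norm{v}^{2}\}.
\]
The Gaussian Poincar\'e inequality gives
$\delta(C)-1\leq(\E\norm{\Pi_{C}g})^{2}\leq\delta(C)$. For a set $S$ and a point
$\alpha$, we write $C(S,\alpha)$ for the closed convex cone generated by
$S-\alpha$.

\section{Summary of Techniques and Main Results}

Let $\varphi=D_{\psi}(\cdot,\alpha_{0})$, extended to $\R^{d}$ as a lower
semicontinuous convex function with values in $[0,\infty]$. Its unique minimizer
is $\alpha_{0}$, so its sublevel sets are compact. For $\eps>0$ and compact
$T\subseteq\R^{d}$, define
\[
  \varphi_{\eps}(v)=\min_{\ball(v,\eps)}\varphi,
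  \qquad
  \inr_{Z}(T)=\min_{a\in\R^{n},\,\norm{a}=1}\ \max_{v\in T}\ \ip{a}{Zv}.
\]
When it is positive, $\inr_{Z}(T)$ is the radius of the largest ball around the
origin inside $Z\conv(T)$. Our lower bounds start from a deterministic fact.
Whatever the shape of the Bregman ball around the target, every iterate is mapped
by $Z$ to the boundary of the image of a \emph{convex} set.

\begin{lemma}\label{lem:support}
For every $\alpha\in\MZ$ there is a unit vector $a\in\R^{n}$ such that
$\ip{a}{Z(v-\alpha)}\leq0$ whenever $\varphi(v)\leq\varphi(\alpha)$.
Consequently, if $\MZ$ meets $\ball(\as,\eps)$, then
\[
  \inr_{Z}(S-\as)\leq2\eps\norm{Z}
\]
for every compact set $S$ on which $\varphi_{\eps}\leq\varphi_{\eps}(\as)$.
\end{lemma}

\begin{proof}
If $\alpha=\alpha_{0}$, then $v=\alpha_{0}$ and any $a$ will do. Otherwise
$\nabla\varphi(\alpha)$ is a positive multiple of $Z^{\mathsf T}a$ for some unit
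vector $a$, and
$\ip{\nabla\varphi(\alpha)}{v-\alpha}\leq\varphi(v)-\varphi(\alpha)\leq0$. Now let
$\alpha\in\MZ\cap\ball(\as,\eps)$ and $v\in S$. Some $\bar v\in\ball(v,\eps)$ has
$\varphi(\bar v)=\varphi_{\eps}(v)\leq\varphi_{\eps}(\as)\leq\varphi(\alpha)$.
Hence $\ip{a}{Z(v-\as)}\leq\ip{a}{Z(\bar v-\alpha)}+2\eps\norm{Z}
\leq2\eps\norm{Z}$.
\end{proof}

Thus a mirror map \emph{orders} the class $\Theta$ by the values of
$\varphi_{\eps}$, and each target must be distinguished from the convex hull of
its predecessors. We show in Lemma~\ref{lem:map} that the converse also holds.
For every ordering of a finite class there is a mirror map whose Bregman ball
around each target is, up to an arbitrarily small error, contained in the convex
hull of that target and its predecessors. Choosing the best mirror map is
therefore the same as choosing the best ordering.

The best ordering is found by \emph{peeling}: put the easiest point of $\Theta$
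last, remove it, and repeat. No ordering does better, because every subset has a
last element. This is the argument behind the degeneracy of a graph \cite{mb},
with the statistical dimension in the role of the degree.

\begin{definition}[Conic degeneracy]
For a non-empty set $\Theta\subseteq\R^{d}$, let
\[
  \ds(\Theta)=\sup_{S}\ \min_{\alpha\in S}\ \delta(C(S,\alpha)),
\]
where $S$ ranges over the non-empty finite subsets of $\Theta$.
\end{definition}

\paragraph{Summary of contributions:}
\begin{enumerate}[leftmargin=*,itemsep=0.1em]
\item We compute the optimal recovery probability of early-stopped mirror descent
  for finite classes and any design with a density (Theorem~\ref{thm:exact}). For
  Gaussian designs and compact classes, we show that its sample complexity is
  $\ds(\Theta)\pm O(\sqrt{\ds(\Theta)}+1)$ (Theorem~\ref{thm:threshold}).
\item We prove a converse to the bounds of \cite{vkr} for each individual mirror
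  map and target. It transfers the performance of early stopping to explicit
  regularization with the same map (Theorem~\ref{thm:transfer}).
\item In Section~\ref{sec:applications} we evaluate the threshold for sparse
  vectors and low-rank matrices. We then find the threshold for signals with
  i.i.d.\ bounded entries, below which every mirror map keeps a dimension-free
  distance from almost every target. Finally, we separate early stopping from all
  convex regularizers below the noise level.
\end{enumerate}

\subsection{Comparison with Related Work}

The upper bounds of \cite{vkr} were extended to other losses in \cite{krv}.
Wegel, Kur and Rebeschini \cite{wkr} construct, for any convex body, a mirror map
that matches the local Gaussian width bound for constrained least squares. Paik
et al.\ \cite{pztt} derive parallel risk bounds for implicit and explicit
regularization from basic inequalities. These works show that early stopping is
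as good as explicit regularization, whereas we ask whether it can be better. Our
achievability result is not limited by the convex hull of the class, which can be
exponentially harder than the class itself.

Lower bounds from the span of the inputs are classical for quadratic mirror maps
\cite{wv}, where $\MZ$ is an affine subspace. At convergence, mirror descent
solves a convex program \cite{glss}, so the phase transitions of
\cite{dt,crpw,almt} apply to its limit for each fixed $\psi$. We know of no
earlier sharp bound that covers all mirror maps and all stopping times. Gradient
flows on diagonal linear networks, and more generally on commuting
parametrizations, are mirror flows \cite{woodworth,lwla}, so such a bound also
limits those models.

The closest lower bounds are those of Celentano and Montanari \cite{cm}. For
Gaussian designs and signals with i.i.d.\ entries, they bound the asymptotic risk
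of all convex penalties that satisfy a width condition. Tan, Yang and Rush
\cite{tyr} treat rotationally invariant designs. These results give entire risk
curves, which ours do not, but they concern the minimizer of a penalized
objective. Our Theorem~\ref{thm:iid} is non-asymptotic, puts no condition on the
mirror map, and holds simultaneously over the $n$-dimensional set $\MZ$. The
distinction matters: by Theorem~\ref{thm:separation}, risk lower bounds for all
convex penalties can fail for early stopping. Optimal convex regularizers are
also studied in \cite{tgv}, mainly through criteria based on restricted isometry.

We borrow several ideas. Bounding a statistical dimension by the measure of the
polar cone is due to \cite{crpw}, who obtain $9\log M$ samples for
vertex-transitive polytopes with $M$ vertices. Peeling removes the need for
symmetry. Building convex functions from nested convex sets is an old theme; see
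\cite{bp}. Symmetric penalties are lifted to $L^{2}$ in \cite{celentano}, and we
use a related lifting in Section~\ref{sec:iid}. The algorithm in
Section~\ref{sec:separation} is a smoothed linearized Bregman iteration. Its
ability to remove the bias of the Lasso was shown in \cite{osher}, and lower
bounds on the bias of convex penalties appear in \cite{bellec}.

\section{Main Results}

We begin with finite classes and noiseless labels. Here the argument is simplest,
the design is arbitrary, and the answer is exact.

\begin{theorem}\label{thm:exact}
Let $\Theta$ be finite, let $\sigma=0$, and suppose that $Z$ has a density. Define
\[
  p_{n}=\min_{\emptyset\neq S\subseteq\Theta}\ \max_{\alpha\in S}\
  \Prob\big(\ker Z\cap C(S,\alpha)=\{0\}\big),
\]
and fix any $\gamma>0$.
\begin{enumerate}[leftmargin=*]
\item There is $\eps>0$ such that, for every $(\psi,\alpha_{0})$, some
  $\as\in\Theta$ satisfies
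  $\Prob(\MZ\text{ meets }\ball(\as,\eps))\leq p_{n}+\gamma$.
\item For every $\eps>0$ there are $(\psi,\alpha_{0})$ and $\tau>0$ with the
  following property. For every $\as\in\Theta$, mirror descent with
  $\eta\leq n/\norm{Z}^{2}$, stopped as soon as $R_{n}(\alpha_{t})\leq\tau^{2}$,
  returns a point of $\ball(\as,\eps)$ with probability at least $p_{n}-\gamma$.
\item The number $p_{n}$ is also the supremum, over convex $f:\R^{d}\to\R$, of
  \[
    \min_{\as\in\Theta}\Prob\big(\as\text{ is the unique minimizer of }f
    \text{ subject to }Z\alpha=y\big).
  \]
\end{enumerate}
\end{theorem}

The mirror map in part 2 comes from the following construction.

\begin{lemma}\label{lem:map}
Let $\alpha^{(1)},\dots,\alpha^{(M)}\in\R^{d}$, let
$K_{j}=\conv\{\alpha^{(1)},\dots,\alpha^{(j)}\}$, and let $\tau>0$. Put
$\alpha_{0}=\alpha^{(1)}$. There is a $2$-strongly convex mirror map $\psi$ on
$\R^{d}$ such that, for every $j$,
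\[
  D_{\psi}(\alpha^{(j)},\alpha)\leq D_{\psi}(\alpha^{(j)},\alpha_{0})+1
  \quad\Longrightarrow\quad\dist(\alpha,K_{j})\leq\tau.
\]
\end{lemma}

\begin{proof}
The function $f_{j}=\dist^{2}(\cdot,K_{j})$ is convex, with gradient
$2(\alpha-\Pi_{K_{j}}\alpha)$. Let
\[
  \psi(\alpha)=\norm{\alpha-\alpha_{0}}^{2}+\sum_{j=1}^{M}c_{j}f_{j}(\alpha),
  \qquad c_{j}=\frac{1+\psi(\alpha^{(j)})}{\tau^{2}}.
\]
This recursion is well defined: $f_{i}(\alpha^{(j)})=0$ for $i\geq j$, so
$\psi(\alpha^{(j)})$ involves only $c_{1},\dots,c_{j-1}$. Both $\psi$ and
$\nabla\psi$ vanish at $\alpha_{0}$, so
$D_{\psi}(\alpha^{(j)},\alpha_{0})+1=c_{j}\tau^{2}$. With $v=\Pi_{K_{j}}\alpha$,
\[
  D_{f_{j}}(\alpha^{(j)},\alpha)
  =\norm{\alpha-v}^{2}-2\ip{\alpha-v}{\alpha^{(j)}-v}\geq\norm{\alpha-v}^{2}.
\]
The other terms of $\psi$ have non-negative divergences. Hence
$D_{\psi}(\alpha^{(j)},\alpha)\geq c_{j}\dist^{2}(\alpha,K_{j})$.
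\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Part 1.} Let $S$ attain the minimum in $p_{n}$, and let $\as$ maximize
$\varphi_{\eps}$ over $S$. By Lemma~\ref{lem:support}, the probability in
question is at most
$\max_{\alpha\in S}\Prob(\inr_{Z}(S-\alpha)\leq2\eps\norm{Z})$. This bound does
not involve $(\psi,\alpha_{0})$. As $\eps\downarrow0$, it decreases to
$\max_{\alpha\in S}\Prob(\inr_{Z}(S-\alpha)\leq0)$.

It remains to show that, almost surely, $\inr_{Z}(S-\alpha)\leq0$ implies
$\ker Z\cap C(S,\alpha)=\{0\}$. Suppose that $\ip{a}{Zv}\leq0$ on the polyhedral
cone $C(S,\alpha)$ for a unit vector $a$, and that the cone contains a non-zero
$v_{0}\in\ker Z$. Let $F$ be the face with $v_{0}$ in its relative interior. Then
$\ip{a}{Zv}=0$ on $F$. The restriction of $Z$ to the span of $F$ is thus neither
injective nor onto $\R^{n}$. There are finitely many faces and $Z$ has a density,
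so this has probability zero.

\emph{Part 2.} By peeling, we can list $\Theta$ as
$\alpha^{(1)},\dots,\alpha^{(M)}$ so that each cone $C_{j}=C(K_{j},\alpha^{(j)})$
meets $\ker Z$ trivially with probability at least $p_{n}$. On that event,
$\lambda_{j}=\inf\{\norm{Ze}:e\in C_{j},\norm{e}=1\}$ is positive. Take $\psi$
from Lemma~\ref{lem:map} and let $\as=\alpha^{(j)}$. Apply \eqref{eq:vkr} with
$\alpha'=\as$ and tolerance $\tau^{2}$. Since $R_{n}(\as)=0$, the algorithm stops
at some $t\leq\ts$, and so $\dist(\alpha_{t},K_{j})\leq\tau$. The point
$v=\Pi_{K_{j}}\alpha_{t}$ satisfies $v-\as\in C_{j}$ and
$\norm{Z(v-\as)}\leq\tau(\sqrt n+\norm{Z})$. Therefore
\[
  \norm{\alpha_{t}-\as}\leq\tau+\tau(\sqrt n+\norm{Z})/\lambda_{j}.
\]
As $\lambda_{j}$ does not depend on $\tau$, a small enough $\tau$ works for all
$j$.

\emph{Part 3.} Given $f$, take $S$ as in part 1 and let $\as$ maximize $f$ over
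$S$. If $\ker Z$ meets $C(S,\as)$ non-trivially, then another point of $\conv(S)$
is feasible, and its value is at most $f(\as)$. So the supremum is at most
$p_{n}$. Conversely, let $f=\sum_{j}c_{j}\dist(\cdot,K_{j})$ with the ordering of
part 2. For every $v$,
\[
  f(\alpha^{(j)}+v)-f(\alpha^{(j)})
  \geq c_{j}\dist(v,C_{j})-\norm{v}\sum_{i<j}c_{i}.
\]
When $\ker Z\cap C_{j}=\{0\}$, the ratio $\dist(v,C_{j})/\norm{v}$ is bounded away
from zero on $\ker Z\setminus\{0\}$. Letting each $c_{j}/\sum_{i<j}c_{i}$ tend to
infinity shows that the supremum is at least $p_{n}$.
\end{proof}

From now on the design is Gaussian. The next theorem allows infinite classes and
noisy labels.

\begin{theorem}\label{thm:threshold}
Let $\Theta$ be compact, write $\ds=\ds(\Theta)$, and let $s>0$.
\begin{enumerate}[leftmargin=*]
\item There is $\eps>0$, depending only on $\Theta$, with the following property.
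  If $\sqrt n\leq\sqrt{\ds}-2s-2$, then for every $(\psi,\alpha_{0})$ some
  $\as\in\Theta$ satisfies
  \[
    \Prob\big(\MZ\text{ meets }\ball(\as,\eps)\big)\leq3e^{-s^{2}/2}.
  \]
\item For every $\eps>0$ there is a pair $(\psi,\alpha_{0})$, depending only on
  $\Theta$ and $\eps$, with the following property. Suppose that
  $\Lambda=\sqrt n-\sqrt{\ds}-s-2$ is positive, that
  $\dist(\as,\Theta)\leq\eps/2$, and that $\eta\leq n/\norm{Z}^{2}$ and
  $\eta\max_{\Theta}R_{n}\leq1$. Let $\hat t$ be the first time at which
  $R_{n}(\alpha_{t})\leq9(\sigma+\eps)^{2}$. With probability at least
  $1-4e^{-s^{2}/2}$,
  \[
    \norm{\alpha_{\hat t}-\as}\leq\frac{6(\sigma+\eps)\sqrt n}{\Lambda},
    \qquad
    \inf_{t}\norm{\alpha_{t}-\as}\leq
    \frac{\sigma(\sqrt n+s)(\sqrt{\ds}+s+1)}{\Lambda^{2}}
    +\frac{4\eps\sqrt n}{\Lambda}.
  \]
\item If $\Theta$ is finite, then $\ds\leq2\log|\Theta|$.
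\end{enumerate}
\end{theorem}

We make three remarks before the proof. First, the lower bound allows an oracle
to stop the algorithm, while the time $\hat t$ that matches it is observable when
$\sigma$ is known. Second, for $1\ll\ds\ll n$ and small $\eps$, the best iterate
has excess risk at most $(1+o(1))\sigma^{2}\ds/n$, whatever the diameter of
$\Theta$. Third, $\ds$ can be far smaller than the complexity of $\conv(\Theta)$.
For $\Theta=\{\pm e_{1},\dots,\pm e_{d-1},\gamma e_{d}\}$, the cone at the vertex
$\gamma e_{d}$ approaches a half-space as $\gamma\downarrow0$. Its statistical
dimension tends to $d-1/2$, and yet $\ds\leq2\log(2d)$.

We need two consequences of Gordon's comparison inequalities. They are standard
in nature and are proved in Appendix~\ref{app:gaussian}.

\begin{lemma}\label{lem:cover}
For a compact set $T\subseteq\ball(0,r)$, let
$W_{n}(T)=\E\max_{v\in T}\{\ip{g}{v}-\sqrt n\norm{v}\}$. Then
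$W_{n}(T)\geq w(T)-r\sqrt n$ and
$\Prob(\inr_{Z}(T)<W_{n}(T)-2rs)\leq2e^{-s^{2}/2}$ for all $s>0$.
\end{lemma}

\begin{lemma}\label{lem:escape}
Let $T$ be a closed subset of the unit sphere, let $w\geq\max\{w(T),0\}$ and
$s>0$, and suppose that $\Lambda=\sqrt n-1-w-s$ is positive. Fix
$\alpha'\in\ball(\as,\eps)$. With probability at least $1-4e^{-s^{2}/2}$, we have
$R_{n}(\alpha')\leq4(\sigma+\eps)^{2}$, and every $\alpha\in\alpha'+\R_{+}T$
satisfies $\norm{Z(\alpha-\alpha')}\geq\Lambda\norm{\alpha-\alpha'}$ and, for all
$\gamma\geq0$,
\[
  O_{n}(\alpha,\alpha')\leq\gamma^{2}\quad\Longrightarrow\quad
  \norm{\alpha-\alpha'}\leq\frac{\sigma(\sqrt n+s)(w+s)}{\Lambda^{2}}
  +\frac{(2\eps+\gamma)\sqrt n}{\Lambda}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{Part 1.} Choose a finite $S\subseteq\Theta$ with
$\delta(C(S,\alpha))\geq\ds-1$ for all $\alpha\in S$. A polytope coincides with
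its tangent cone near each of its points. So there is $r>0$ such that
$T_{\alpha}=C(S,\alpha)\cap\ball(0,r)$ is contained in $\conv(S)-\alpha$ for all
$\alpha\in S$. Set $\eps=r/(5\sqrt d)$, and let $\as$ maximize $\varphi_{\eps}$
over $S$. The assumption on $n$ gives $\ds\geq9$, and hence
$w(T_{\as})\geq r\sqrt{\ds-2}\geq r(\sqrt{\ds}-1)$. By Lemma~\ref{lem:cover}, with
probability at least $1-2e^{-s^{2}/2}$,
\[
  \inr_{Z}(S-\as)\geq\inr_{Z}(T_{\as})\geq r(\sqrt{\ds}-1-\sqrt n-2s)\geq r.
\]
Since $\ds\leq d$, we also have $\norm{Z}\leq\sqrt d+\sqrt n+s\leq2\sqrt d$ with
probability at least $1-e^{-s^{2}/2}$, and then $2\eps\norm{Z}<r$. On both events,
Lemma~\ref{lem:support} shows that $\MZ$ misses $\ball(\as,\eps)$.

\emph{Part 2.} Take a finite $\eps/2$-net inside $\Theta$. By peeling, list it so
that every cone $C_{j}=C(K_{j},\alpha^{(j)})$ has $\delta(C_{j})\leq\ds$. Take
$\psi$ from Lemma~\ref{lem:map} with $\tau=\eps/\sqrt d$. Given $\as$, fix
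$\alpha'=\alpha^{(j)}\in\ball(\as,\eps)$, and let $T$ be the set of unit vectors
within distance $1/\sqrt d$ of $C_{j}$. For $e\in T$ we have
$\ip{g}{e}\leq\norm{\Pi_{C_{j}}g}+\norm{g}/\sqrt d$. We may thus work on the event
of Lemma~\ref{lem:escape} with $w=\sqrt{\ds}+1$.

Let $\ts$ be given by \eqref{eq:vkr} with $\gamma=\eps$. For every $t\leq\ts$,
Lemma~\ref{lem:map} gives $\dist(\alpha_{t}-\alpha',C_{j})\leq\eps/\sqrt d$. Hence
either $\norm{\alpha_{t}-\alpha'}<\eps$ or $\alpha_{t}\in\alpha'+\R_{+}T$. Since
$R_{n}(\alpha_{\ts})\leq R_{n}(\alpha')+\eps^{2}\leq9(\sigma+\eps)^{2}$, we have
$\hat t\leq\ts$. The triangle inequality gives
$\norm{Z(\alpha_{\hat t}-\alpha')}\leq5(\sigma+\eps)\sqrt n$. As
$\Lambda\leq\sqrt n$, in either case
$\norm{\alpha_{\hat t}-\alpha'}\leq5(\sigma+\eps)\sqrt n/\Lambda$. Adding
$\norm{\alpha'-\as}\leq\eps$ proves the first bound. The second follows in the
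same way from the last claim of Lemma~\ref{lem:escape} at $t=\ts$.

\emph{Part 3.} Let $S\subseteq\Theta$. The polar of $C(S,\alpha)$ consists of the
linear functionals that are maximized over $S$ at $\alpha$. These polars cover
$\R^{d}$, so one of them has Gaussian measure at least $1/|S|$. By Talagrand's
transportation inequality \cite{talagrand96}, $g$ can be coupled with a Gaussian
vector conditioned to lie in that polar, at mean squared distance at most
$2\log|S|$. Hence $\delta(C(S,\alpha))\leq2\log|S|$ for that $\alpha$.
\end{proof}

The mirror map of Lemma~\ref{lem:map} is in general neither well conditioned nor
efficiently computable. The question in \cite{vkr} also concerns tractability, so
we now compare the two forms of regularization with the \emph{same} mirror map and
the same target.

\begin{theorem}\label{thm:transfer}
Fix $(\psi,\alpha_{0})$, $\as$ and $\eps,s>0$. Suppose that, with probability
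greater than $2e^{-s^{2}/2}$ over a sample of size $n$, some $\alpha\in\MZ$
satisfies
\begin{equation}\label{eq:success}
  \norm{\alpha-\as}\leq\eps\quad\text{and}\quad
  \norm{Z(\alpha-\as)}\leq\eps\sqrt n.
\end{equation}
Let $K=\{\alpha:\varphi(\alpha)\leq\varphi_{\eps}(\as)\}$. Then
\begin{equation}\label{eq:width}
  w(K\cap\ball(\as,r))\leq r(\sqrt n+2s)+\eps\sqrt n
  \quad\text{for all }r\geq\eps.
\end{equation}
Moreover, let $\theta=(\sqrt n+3s+1)/\sqrt N<1$. With probability at least
$1-4e^{-s^{2}/2}$ over a sample of size $N$, every minimizer $\hat\alpha$ of
$R_{N}$ over $K$, and every minimizer $\tilde\alpha$ of $\varphi$ subject to
$R_{N}\leq4(\sigma+\eps)^{2}$, satisfy
\[
  \norm{\hat\alpha-\as}\leq\frac{5\eps}{1-\theta}
  +\frac{12\sigma\theta}{(1-\theta)^{2}},
  \qquad
  \norm{\tilde\alpha-\as}\leq\frac{9(\sigma+\eps)}{1-\theta}.
\]
\end{theorem}

Inequality \eqref{eq:width} reverses the direction of the bounds in
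\cite{vkr,wkr}: a small error forces a convex Bregman ball to have small local
complexity. For fixed $s$, large $n$ and $N\geq1.01n$, the excess risk of
$\hat\alpha$ is $O(\eps^{2}+\sigma^{2}n/N)$. The radius of $K$ depends on $\as$, as
does the stopping time in \eqref{eq:vkr}, but the convex program defining
$\tilde\alpha$ needs only $\sigma+\eps$.

When $d=O(n)$, the second condition in \eqref{eq:success} follows from the first
with high probability, up to a constant factor. In any dimension,
$O_{n}(\alpha,\as)\leq\gamma^{2}$ implies
$\norm{Z(\alpha-\as)}\leq\sigma\norm{\xi}+\gamma\sqrt n$. So the iterates studied
in \cite{vkr} satisfy that condition with $\eps$ of order $\sigma+\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
If $\alpha\in\MZ$ satisfies \eqref{eq:success}, then $\varphi\leq\varphi(\alpha)$
on $K$. The vector $a$ from Lemma~\ref{lem:support} therefore gives
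$\ip{a}{Z(v-\as)}\leq\ip{a}{Z(\alpha-\as)}\leq\eps\sqrt n$ for all $v\in K$. Let
$T=(K-\as)\cap\ball(0,r)$. We have shown that $\inr_{Z}(T)\leq\eps\sqrt n$ with
probability greater than $2e^{-s^{2}/2}$. The set $T$ is deterministic, so
Lemma~\ref{lem:cover} forces $W_{n}(T)-2rs\leq\eps\sqrt n$. This proves
\eqref{eq:width}.

Fix $\alpha'\in K\cap\ball(\as,\eps)$. Put $r=4\eps/(1-\theta)$, $b=\sqrt n+2s$
and $T'=\{e:\norm{e}=1,\ \alpha'+re\in K\}$. Applying \eqref{eq:width} at radius
$r+\eps$ gives
\[
  w(T')\leq b(1+2\eps/r)=b+(1-\theta)b/2=:w.
\]
Since $b+s+1=\theta\sqrt N$, we have $w+s\leq\frac32\theta\sqrt N$ and
$\sqrt N-1-w-s\geq\frac12(1-\theta)\sqrt N$. Work on the event of
Lemma~\ref{lem:escape} for $T'$ and sample size $N$. By convexity, every
$\alpha\in K$ with $\norm{\alpha-\alpha'}\geq r$ lies in $\alpha'+\R_{+}T'$.

First-order optimality gives $O_{N}(\hat\alpha,\alpha')\leq0$. Whether or not
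$\norm{\hat\alpha-\alpha'}\geq r$, we obtain
$\norm{\hat\alpha-\alpha'}\leq12\sigma\theta/(1-\theta)^{2}+4\eps/(1-\theta)$.
Next, $\alpha'$ is feasible for the second program, so $\tilde\alpha\in K$ and
$\norm{Z(\tilde\alpha-\alpha')}\leq4(\sigma+\eps)\sqrt N$. Thus
$\norm{\tilde\alpha-\alpha'}\leq8(\sigma+\eps)/(1-\theta)$. Adding
$\norm{\alpha'-\as}\leq\eps$ to both bounds completes the proof.
\end{proof}

\section{Selected Applications of the Main Results}\label{sec:applications}

We give three applications. Section~\ref{sec:sparse} evaluates $\ds$ for two
standard classes. Section~\ref{sec:iid} strengthens the lower bound from one bad
target and a small error to almost all targets and a constant error.
Section~\ref{sec:separation} shows that the noise term in
Theorem~\ref{thm:transfer} reflects a real advantage of early stopping.

\subsection{Sparse Vectors and Low-Rank Matrices}\label{sec:sparse}

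Let $\Theta$ be the set of $k$-sparse vectors in the Euclidean unit ball, and let
$\norm{\cdot}_{\diamond}$ be the $\ell_{1}$ norm. Alternatively, identify $\R^{d}$
with a space of matrices, let $\Theta$ consist of those of rank at most $k$ in the
Frobenius unit ball, and let $\norm{\cdot}_{\diamond}$ be the nuclear norm. Let
$\delta_{\diamond}$ be the statistical dimension of the descent cone of
$\norm{\cdot}_{\diamond}$ at a point of sparsity, or rank, exactly $k$. This
number locates the phase transition of norm minimization \cite{almt}.

\begin{theorem}\label{thm:sparse}
In both cases, $\ds(\Theta)=\delta_{\diamond}$.
\end{theorem}

Hence no mirror map and no stopping rule improves on the threshold of $\ell_{1}$
or nuclear norm minimization. For $k=o(d)$, every mirror map needs
$(2-o(1))k\log(d/k)$ samples to recover $k$-sparse vectors to arbitrary accuracy,
although $k+1$ noiseless samples determine such a vector almost surely.

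The proof uses the fact that compact subsets may be used in the definition of
$\ds$.

\begin{lemma}\label{lem:compact}
Every non-empty compact $S\subseteq\Theta$ satisfies
$\inf_{\alpha\in S}\delta(C(S,\alpha))\leq\ds(\Theta)$.
\end{lemma}

\begin{proof}
Let $c$ be smaller than the infimum, and let
$S_{1}\subseteq S_{2}\subseteq\cdots$ be finite subsets of $S$ with dense union.
The function $\alpha\mapsto\norm{\Pi_{C(S_{j},\alpha)}g}^{2}$ is the supremum of
$2\ip{g}{v}-\norm{v}^{2}$ over $v=\sum_{u\in S_{j}}\lambda_{u}(u-\alpha)$ with
$\lambda_{u}\geq0$. It is therefore lower semicontinuous, and by Fatou's lemma so
is $\alpha\mapsto\delta(C(S_{j},\alpha))$. By monotone convergence, the increasing
open sets $\{\alpha:\delta(C(S_{j},\alpha))>c\}$ cover $S$. One of them contains
$S$, and hence $S_{j}$. Thus $\ds(\Theta)\geq c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
For a vector $\alpha\in\Theta$, choose $k$ coordinates that contain its support,
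and let $E^{\perp}$ be the space of vectors vanishing on them. For a matrix,
choose $k$-dimensional spaces that contain its column and row spaces, and let
$E^{\perp}$ be the space of matrices whose columns and rows are orthogonal to
them. Let $E$ be the orthogonal complement. Write $\norm{\cdot}_{\circ}$ for the
$\ell_{\infty}$ or the operator norm. For a unit vector $e\in E$, put
\[
  \mathcal N(e)=\{\lambda e+z:\lambda\geq0,\ z\in E^{\perp},\
  \norm{z}_{\circ}\leq\lambda/\sqrt k\}.
\]
By orthogonal invariance, $\E\dist^{2}(g,\mathcal N(e))$ depends on neither $e$
nor $E$. For a matrix, let $\sign(\alpha)$ be obtained by setting its non-zero
singular values to one. If $\alpha$ has sparsity or rank exactly $k$, then
$\mathcal N(\sign(\alpha)/\sqrt k)$ is the cone generated by the subdifferential
of $\norm{\cdot}_{\diamond}$ at $\alpha$, which is the polar of the descent cone.
The common value is therefore $\delta_{\diamond}$.

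For the upper bound, let $\alpha$ maximize $\norm{\cdot}_{\diamond}$ over a finite
$S\subseteq\Theta$. Complete $\sign(\alpha)$ to an element $\sqrt k\,e$ with
exactly $k$ non-zero entries or singular values, all of magnitude one, and define
$E$ from this element. Every point of $\mathcal N(e)$ is a non-negative multiple
of a subgradient at $\alpha$. So $\mathcal N(e)\subseteq C(S,\alpha)^{\circ}$ and
$\delta(C(S,\alpha))\leq\delta_{\diamond}$.

For the lower bound, let $S$ be the set of unit-norm elements of $\Theta$. Take
$\alpha\in S$ and $u\in C(S,\alpha)^{\circ}$. Then $\alpha$ maximizes
$\ip{u}{\cdot}$ over $S$. With $\lambda=\ip{u}{\alpha}\geq0$, the point
$\lambda\alpha$ is thus a best $k$-sparse, or rank-$k$, approximation of $u$. Such
approximations keep the $k$ largest entries or singular values. Hence
$z=u-\lambda\alpha$ lies in $E^{\perp}$, and $\norm{z}_{\circ}$ is at most the
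$k$th largest magnitude or singular value of $\lambda\alpha$, which is at most
$\lambda/\sqrt k$. So $C(S,\alpha)^{\circ}\subseteq\mathcal N(\alpha)$ and
$\delta(C(S,\alpha))\geq\delta_{\diamond}$. Lemma~\ref{lem:compact} completes the
proof.
\end{proof}

\subsection{Signals with Independent Entries}\label{sec:iid}

In Theorem~\ref{thm:threshold}, the bad target depends on the mirror map and the
error $\eps$ may be very small. We now remove both limitations for random targets.
Let $\nu$ be a distribution on $[-1,1]$, and let
$\as=(B_{1},\dots,B_{d})/\sqrt d$, where the $B_{i}$ are i.i.d.\ with law $\nu$ and
independent of $(Z,\xi)$.

Let $B\sim\nu$ and $G\sim N(0,1)$ be independent, and let $\mathcal H$ be the
Hilbert space of square-integrable functions of $(B,G)$. Call $U\in\mathcal H$
\emph{comonotone} if $(U-U')(B-B')\geq0$ almost surely, where $(U',B')$ is an
independent copy of $(U,B)$. Define
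\[
  \delta_{\nu}=\inf\{\E(G-U)^{2}:U\in\mathcal H\text{ is comonotone}\}\in[0,1].
\]

\begin{theorem}\label{thm:iid}
Consider the setting above and fix $\kappa>0$.
\begin{enumerate}[leftmargin=*]
\item If $\kappa<\delta_{\nu}$, there is $c=c(\nu,\kappa)>0$ such that, for all
  $d$, all $n\leq\kappa d$ and all $(\psi,\alpha_{0})$,
  \[
    \Prob\big(\MZ\text{ meets }\ball(\as,c)\big)\leq5e^{-cd}.
  \]
\item If $\kappa>\delta_{\nu}$, there is $C=C(\nu,\kappa)$ with the following
  property. For every $\eps>0$ there are pairs $(\psi,\alpha_{0})$, one for each
  $d$, such that for $n\geq\kappa d$ the algorithm of
  Theorem~\ref{thm:threshold} satisfies
  $\norm{\alpha_{\hat t}-\as}\leq C(\sigma+\eps)$ with probability tending to one
  as $d\to\infty$.
\end{enumerate}
\end{theorem}

By conditioning, part 1 also covers random mirror maps and initializations that
are independent of $(\as,Z)$. The next lemma evaluates the threshold in two cases.
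In the second case it is the Donoho--Tanner curve \cite{dt,almt}, so knowing the
law of the non-zero entries does not help.

\begin{lemma}\label{lem:values}
If $\nu$ is uniform on $\{-1,1\}$, then $\delta_{\nu}=1/2$. If $\nu$ gives mass
$1-\rho\in(0,1)$ to zero and is otherwise symmetric and atomless, then
$\delta_{\nu}=\min_{\tau\geq0}f(\tau)$, where
$f(\tau)=\rho(1+\tau^{2})+2(1-\rho)\E(G-\tau)_{+}^{2}$.
\end{lemma}

To prove part 1, we must show that \emph{every} convex set that contains a
non-negligible fraction of the targets is wide near a typical target. We do so by
moving the target in a direction correlated with $g$ without increasing the mean
of any convex function. The following lemma provides the move. Both lemmas are
proved after the theorem.

\begin{lemma}\label{lem:move}
If $\kappa<\delta_{\nu}$, there is $V\in\mathcal H$ such that
$\E f(V)\leq\E f(B)$ for every convex $f:\R\to\R$ and
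\[
  \Delta:=\E[G(V-B)]-\sqrt{\kappa\,\E(V-B)^{2}}\in(0,2].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
\emph{Part 1.} Take $V$ and $\Delta$ from Lemma~\ref{lem:move}. Put
$\eps=\Delta/50$ and $p=e^{-\Delta^{2}d/256}$. If
$\Prob(\varphi_{\eps}(\as)<\infty)\leq p$, then $\MZ$ meets $\ball(\as,\eps)$ with
probability at most $p$, and we are done. Otherwise there is a finite quantile
$\varrho$ with
\[
  \Prob(\varphi_{\eps}(\as)<\varrho)\leq p\leq\Prob(\varphi_{\eps}(\as)\leq\varrho).
\]
Let $S$ be the intersection of
$\{\varphi_{\eps}\leq\varrho\}=\{\varphi\leq\varrho\}+\ball(0,\eps)$ with the cube
$d^{-1/2}[-1,1]^{d}$. It is compact and convex, and $\Prob(\as\in S)\geq p$.
Talagrand's convex distance inequality \cite[Theorem 4.1.1]{talagrand95} gives
$\E\exp(d\dist^{2}(\as,S)/16)\leq1/p$. By Jensen's inequality,
$\E\dist^{2}(\as,S)\leq\Delta^{2}/16$.

Let $g$ be independent of $\as$, and define $v$ by $v_{i}=V(B_{i},g_{i})/\sqrt d$.
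Its coordinates are independent and $\dist^{2}(\cdot,S)$ is convex. Applying
Lemma~\ref{lem:move} to one coordinate at a time gives
$\E\dist^{2}(v,S)\leq\E\dist^{2}(\as,S)\leq\Delta^{2}/16$. Put
$H(\alpha)=W_{n}(S-\alpha)$. We evaluate the maximum in $W_{n}$ at
$\Pi_{S}v-\as$ and use $n\leq\kappa d\leq d$ to obtain
\begin{align*}
  \E H(\as)&\geq\E\ip{g}{v-\as}-\sqrt n\,\E\norm{v-\as}
  -\E\big[(\norm{g}+\sqrt n)\dist(v,S)\big]\\
  &\geq\Delta\sqrt d-2\sqrt d\cdot\Delta/4=\Delta\sqrt d/2.
\end{align*}
Since $\E\ip{g}{\alpha}=0$, we can write
$H(\alpha)=\E\max_{u\in S}\{\ip{g}{u}-\sqrt n\norm{u-\alpha}\}$. So $H$ is concave
and $\sqrt n$-Lipschitz. It is $2$-Lipschitz as a function of the variables
$(B_{i}+1)/2\in[0,1]$. A convex $1$-Lipschitz function of independent variables in
$[0,1]$ exceeds its mean by more than $x$ with probability at most $e^{-x^{2}/2}$
\cite[Theorem 6.10]{blm}. Hence
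$\Prob(H(\as)<\Delta\sqrt d/4)\leq e^{-\Delta^{2}d/128}$.

Condition on a target with $H(\as)\geq\Delta\sqrt d/4$ and
$\varphi_{\eps}(\as)\geq\varrho$. Apply Lemma~\ref{lem:cover} with $r=2$ and
$s=\Delta\sqrt d/32$. It gives $\inr_{Z}(S-\as)\geq\Delta\sqrt d/8$, except with
probability $2e^{-\Delta^{2}d/2048}$. Also $\norm{Z}\leq3\sqrt d$, except with
probability $e^{-d/2}$, and then $2\eps\norm{Z}<\Delta\sqrt d/8$. By
Lemma~\ref{lem:support}, $\MZ$ misses $\ball(\as,\eps)$. The exceptional
probabilities sum to at most $5e^{-\Delta^{2}d/2048}$. Since
$\Delta^{2}/2048\leq\eps$, we may take $c=\Delta^{2}/2048$.

\emph{Part 2.} Choose a comonotone $U$ and a number $\kappa'$ with
$\E(G-U)^{2}<\kappa'<\kappa$. Almost every i.i.d.\ sequence $b_{1},b_{2},\dots$
from $\nu$ has three properties. Its empirical distributions converge to $\nu$. For
large $d$ it satisfies $\sum_{i\leq d}\E(G-U(b_{i},G))^{2}\leq\kappa'd$. Finally,
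for almost every $g$, the numbers $u_{i}=U(b_{i},g_{i})$ satisfy
$(u_{i}-u_{j})(b_{i}-b_{j})\geq0$ for all $i,j$. Fix such a sequence, put
$b=(b_{1},\dots,b_{d})/\sqrt d$, and let $\Theta_{d}$ be the set of permutations of
$b$.

By the rearrangement inequality, $u\in C(\Theta_{d},b)^{\circ}$. Thus
$\delta(C(\Theta_{d},b))\leq\E\norm{g-u}^{2}\leq\kappa'd$. By symmetry this holds
at every point of $\Theta_{d}$, and passing to a subset only shrinks the cones. So
$\ds(\Theta_{d})\leq\kappa'd$. The distance $\dist(\as,\Theta_{d})$ is the
quadratic Wasserstein distance between the empirical distributions of $(B_{i})$
and $(b_{i})$, and it tends to zero in probability. Now apply
Theorem~\ref{thm:threshold} to $\Theta_{d}$ with $s=d^{1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:values}]
Let $\ell(b)\leq u(b)$ be the essential infimum and supremum of $U(b,G)$.
Comonotonicity means that $u(b)\leq\ell(b')$ for $\nu\otimes\nu$-almost all pairs
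$b<b'$. In the first case, choose $\tau\in[u(-1),\ell(1)]$. Then
\[
  \E(G-U)^{2}\geq\tfrac12\E(G-\tau)_{+}^{2}+\tfrac12\E(\tau-G)_{+}^{2}
  =\tfrac12(1+\tau^{2}),
\]
and $U=G\mathbf 1\{GB>0\}$ attains $1/2$.

In the second case, for each rational $q$ the set $\{b:\ell(b)<q<u(b)\}$ is null
for the atomless part of $\nu$. So $U$ is a function of $B$ alone on $\{B\neq0\}$.
Put $\tau_{+}=\max\{u(0),0\}$ and $\tau_{-}=\max\{-\ell(0),0\}$. Then
$|U|\geq\tau_{\pm}$ on $\{\pm B>0\}$, and $U\in[-\tau_{-},\tau_{+}]$ on $\{B=0\}$.
This gives $\E(G-U)^{2}\geq(f(\tau_{+})+f(\tau_{-}))/2$. The value $f(\tau)$ is
attained by taking $U=\tau\sign(B)$ when $B\neq0$ and clipping $G$ to
$[-\tau,\tau]$ when $B=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Let $\mathcal K$ be the set of $V\in\mathcal H$ with $\E f(V)\leq\E f(B)$ for all
convex $f$. It is convex and contains $B$, and its elements take values in
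$[-1,1]$. The last fact gives $\Delta\leq2$. Let $\mathcal C$ be the closed cone
generated by $\mathcal K-B$.

We claim that every $U\in\mathcal C^{\circ}$ is comonotone. Let $(U',B')$ be a copy
of $(U,B)$ that is independent of $(B,G)$. Set $\tilde B=B'$ on the event
$\{(U-U')(B-B')<0\}$, and $\tilde B=B$ otherwise. The event is symmetric in the two
copies, so $\tilde B$ has law $\nu$. By Jensen's inequality,
$V=\E[\tilde B\mid B,G]$ belongs to $\mathcal K$. By symmetry again,
\[
  0\geq\E[U(V-B)]=\E[U(\tilde B-B)]=\tfrac12\E\big[(U-U')(B'-B)\big]_{+},
\]
which proves the claim.

By Moreau's decomposition, $D=\Pi_{\mathcal C}G$ satisfies
$\E[GD]=\E D^{2}=\dist^{2}(G,\mathcal C^{\circ})\geq\delta_{\nu}>\kappa$. Hence
$\E[GD]>\sqrt{\kappa\E D^{2}}$. This strict inequality survives small
perturbations and positive rescalings of $D$. It therefore holds for some element
of $\mathcal K-B$.
\end{proof}

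\subsection{A Separation Below the Noise Level}\label{sec:separation}

Let $\sigma=1$, and let $C$ denote large absolute constants. For $d\geq C$,
consider either of two settings:
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item $\Theta=\{-1/\sqrt d,1/\sqrt d\}^{d}$ and $n\geq Cd\log d$;
\item $\Theta$ is a maximal $1$-separated subset of the unit sphere and $n\geq Cd$.
\end{enumerate}
Let $Q=\{u:\max_{v\in\Theta}\ip{u}{v}\leq1\}$. Take $\alpha_{0}=0$ and
$\eta=1/(16n)$, and define $\psi$ through its convex conjugate
\[
  \psi^{*}(u)=\frac n2\dist^{2}(u,Q)+\frac{1}{2n^{2}}\norm{u}^{2}.
\]
Since $\psi^{*}$ is smooth and strongly convex, $\psi$ is a mirror map. In setting
(a), $Q$ is an $\ell_{1}$ ball and $\psi$ is a smoothed $\ell_{\infty}$ norm. Each
iteration then costs two matrix-vector products and one projection onto that ball.

For a lower semicontinuous convex $f:\R^{d}\to(-\infty,\infty]$, let
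$\mathcal P_{N}(f)$ be the set of points $\alpha$ that minimize $R_{N}$ over
$\{v:f(v)\leq f(\alpha)\}$. It contains every $f$-penalized and every
$f$-constrained least squares solution, for all values of the tuning parameter.

\begin{theorem}\label{thm:separation}
The following statements hold in both settings.
\begin{enumerate}[leftmargin=*]
\item For every $\as\in\Theta$, with probability at least $0.99$,
  $\norm{Z}^{2}\leq4n$ and $\norm{\alpha_{40n}-\as}^{2}\leq C/n$.
\item For every $f$ and every $N\geq n$, there is $\as\in\Theta$ such that, with
  probability at least $0.99$, every $\alpha\in\mathcal P_{N}(f)$ satisfies
  $\norm{\alpha-\as}^{2}\geq10^{-4}d/N$.
\end{enumerate}
\end{theorem}

Take setting (a) with $N=n\asymp d\log d$. A polynomial-time mirror descent with a
deterministic stopping time then has excess risk $O(1/n)$. Every convex
regularizer, tractable or not, has excess risk $\Omega(1/\log n)$ even under oracle
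tuning. This confirms the possibility raised in \cite{vkr}. In setting (b) with
$n\asymp d$, the lower bound is of order $n/N$. The term $\sigma^{2}n/N$ in the
excess risk bound of Theorem~\ref{thm:transfer} therefore cannot be improved for
$2n\leq N\ll n^{2}$, even by changing the regularizer.

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
\emph{Part 1.} Let $z=Z\as$, $q=\norm{z}^{2}/n$ and
$\hat a=1+\ip{z}{\xi}/\norm{z}^{2}$. Then $y=\hat az+\xi_{\perp}$, where
$\xi_{\perp}$ is the part of $\xi$ orthogonal to $z$. Write
$Z^{\mathsf T}z/n=q\as+\omega_{1}$ and $Z^{\mathsf T}\xi_{\perp}/n=\omega_{2}$.
Both $\omega_{i}$ are orthogonal to $\as$. Given $(z,\xi)$ with
$\norm{z}^{2},\norm{\xi}^{2}\leq2n$, each is a centered Gaussian vector with
covariance at most $(2/n)I_{d}$. Define the seminorm
\[
  |\omega|=\max_{v\in\Theta\setminus\{\as\}}
  \frac{|\ip{\omega}{v-\as}|}{\norm{v-\as}^{2}}.
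\]
We have $|\omega|\leq\sqrt d\norm{\omega}_{\infty}/2$ in setting (a) and
$|\omega|\leq\norm{\omega}$ in setting (b). By Gaussian tail bounds, with
probability at least $0.99$,
\[
  \norm{Z}^{2}\leq4n,\quad\norm{\xi}^{2}\leq2n,\quad
  q,\hat a\in[\tfrac12,2],\quad|\hat a-1|\leq\frac{5}{\sqrt n},\quad
  |\omega_{1}|,|\omega_{2}|\leq\frac1{18}.
\]
We work on this event.

First we compute a projection. Let $u=A\as+\omega$ with $A\geq0$ and
$\omega\perp\as$. We claim that
\begin{equation}\label{eq:facet}
  |\omega|\leq\tfrac12\min\{A,1\}\quad\Longrightarrow\quad
  u-\Pi_{Q}u=(A-1)_{+}\as.
\end{equation}
The projection of $u$ onto the half-space $\{\ip{\as}{\cdot}\leq1\}\supseteq Q$ is
$\bar u=\min\{A,1\}\as+\omega$. For $v\in\Theta$ we have
$\ip{\as}{v-\as}=-\norm{v-\as}^{2}/2$, and so
$\ip{\bar u}{v}\leq\ip{\bar u}{\as}\leq1$. Hence $\bar u\in Q$, which proves the
claim.

Let $h=2\eta=1/(8n)$. The dual iterates $u_{t}=\nabla\psi(\alpha_{t})$ start at
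zero and satisfy
\[
  u_{t+1}=u_{t}+hZ^{\mathsf T}(y-Z\alpha_{t})/n,\qquad
  \alpha_{t}=n(u_{t}-\Pi_{Q}u_{t})+u_{t}/n^{2}.
\]
Let $(u_{t}^{\circ},\alpha_{t}^{\circ})$ follow the same recursion without the term
$u_{t}/n^{2}$. Define scalars by $A_{0}=0$, $a_{t}=n(A_{t}-1)_{+}$ and
$A_{t+1}=A_{t}+hq(\hat a-a_{t})$. Since $hqn\leq1$, the update map for $A_{t}$ is
non-decreasing, and it fixes $1+\hat a/n$. So $A_{t}$ increases and stays below
$1+\hat a/n\leq2$. It gains at least $h/4$ per step until it reaches $1$. For
$th\leq5$, this gives $A_{t}/q\leq4\min\{A_{t},1\}$ and $th\leq5\min\{A_{t},1\}$.
Induction using \eqref{eq:facet} now shows that, for $th\leq5$,
\[
  u_{t}^{\circ}=A_{t}\as+(A_{t}/q)\,\omega_{1}+th\,\omega_{2},\qquad
  \alpha_{t}^{\circ}=a_{t}\as.
\]
We have $A_{t}\geq1$ for $t\geq32n$. From then on, $\hat a-a_{t}$ shrinks by the
factor $1-hqn\leq15/16$ at each step. Thus $|a_{40n}-\hat a|\leq2e^{-n/2}$.

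It remains to restore the omitted term. Write $u_{t}=Z^{\mathsf T}b_{t}$ and
$u_{t}^{\circ}=Z^{\mathsf T}b_{t}^{\circ}$, where $b_{0}=b_{0}^{\circ}=0$,
\[
  b_{t+1}=F(b_{t}),\qquad
  b_{t+1}^{\circ}=F(b_{t}^{\circ})+hZu_{t}^{\circ}/n^{3},\qquad
  F(b)=b+h\big(y-Z\nabla\psi^{*}(Z^{\mathsf T}b)\big)/n.
\]
The map $F$ is a gradient step of size $h$ on a convex function whose gradient is
$4(n+n^{-2})$-Lipschitz. It is therefore non-expansive. We also have
$\norm{\omega_{i}}\leq3$, and so $\norm{u_{t}^{\circ}}\leq C$ for $th\leq5$.
Summing the perturbations gives $\norm{u_{t}-u_{t}^{\circ}}\leq C/n^{2}$, and hence
$\norm{\alpha_{t}-\alpha_{t}^{\circ}}\leq C/n$. At $t=40n$ we conclude that
$\norm{\alpha_{t}-\as}\leq5/\sqrt n+C/n$.

\emph{Part 2.} Let $\eps=\sqrt{d/N}/100$, and let $\as$ maximize
$v\mapsto\min_{\ball(v,\eps)}f$ over $\Theta$. The vector
$\bar u=Z^{\mathsf T}\xi/N$ equals $(\norm{\xi}/N)g$ for a standard Gaussian $g$.
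The inequality $\max_{v\in\Theta}\ip{g}{v}\geq\norm{g}/2$ holds with high
probability in setting (a), where the maximum is $\norm{g}_{1}/\sqrt d$. It always
holds in setting (b), because $\Theta$ is a $1$-net of the sphere. Since
$\ip{g}{\as}\sim N(0,1)$, with probability at least $0.99$ we have
\[
  \norm{Z}^{2}\leq4N,\qquad\norm{\bar u}\geq50\eps,\qquad
  \max_{v\in\Theta}\ip{\bar u}{v-\as}\geq\norm{\bar u}/3.
\]
Suppose that, on this event, some $\alpha\in\mathcal P_{N}(f)$ lies in
$\ball(\as,\eps)$. Put $u=Z^{\mathsf T}(y-Z\alpha)/N$, so that
$\norm{u-\bar u}\leq4\eps$. First-order optimality gives $\ip{u}{v-\alpha}\leq0$
whenever $f(v)\leq f(\alpha)$. As in the proof of Lemma~\ref{lem:support}, it
follows that $\ip{u}{v-\as}\leq2\eps\norm{u}$ for all $v\in\Theta$. Therefore
\[
  \norm{\bar u}/3-8\eps\leq2\eps(\norm{\bar u}+4\eps).
\]
This is impossible when $\eps\leq1/100$ and $\norm{\bar u}\geq50\eps$.
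\end{proof}

\section{Future Directions}

The mirror maps that attain $\ds(\Theta)$ in general have rapidly growing weights,
and our bound on their running time is exponential in the size of a net of
$\Theta$. We do not know what the threshold becomes under a polynomial bound on the
number of iterations. We also do not know whether Theorem~\ref{thm:transfer}
extends to non-Gaussian designs and misspecified models, or whether its in-sample
condition can be dropped along actual trajectories when $d\gg n$.

Our lower bounds use only that the output lies in $\MZ$ for a mirror map fixed in
advance. A method that beats $\ds(\Theta)$ must leave this set, for example by
adapting its geometry to the observed design, by post-processing the iterates, or
by using a parametrization that does not reduce to mirror descent.
Theorem~\ref{thm:sparse} gives a concrete test for the last option. If gradient
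descent on a matrix factorization recovers all rank-$k$ matrices from
$0.99\,\delta_{\diamond}$ measurements in high dimensions, then no fixed mirror map
can account for its behavior.

\appendix

\section{On the Gaussian Estimates}\label{app:gaussian}

Let $g'$ be a standard Gaussian vector in $\R^{n}$, independent of $g$. We use two
forms of Gordon's inequality. For compact $T\subseteq\R^{d}$ and $c\in\R$, the
Gaussian min-max theorem \cite{gordon,toh} gives
\begin{equation}\label{eq:gmt}
  \Prob(\inr_{Z}(T)<c)\leq
  2\,\Prob\Big(\min_{\norm{a}=1}\max_{v\in T}
  \{\ip{g}{v}+\norm{v}\ip{g'}{a}\}\leq c\Big).
\end{equation}
For a closed subset $T$ of the unit sphere, \cite{gordon} gives
\begin{equation}\label{eq:mesh}
  \E\min_{e\in T}\norm{Ze}\geq\E\norm{g'}-w(T)\geq\sqrt n-1-w(T).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
The first claim is immediate. The min-max in \eqref{eq:gmt} is at least
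$F=\max_{v\in T}\{\ip{g}{v}-\norm{g'}\norm{v}\}$. Since $\E\norm{g'}\leq\sqrt n$,
Jensen's inequality gives $\E F\geq W_{n}(T)$. The function $F$ is
$\sqrt2r$-Lipschitz in $(g,g')$. By Gaussian concentration,
$\Prob(F\leq W_{n}(T)-2rs)\leq e^{-s^{2}}$, and \eqref{eq:gmt} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
By Gaussian concentration, each of the following inequalities fails with
probability at most $e^{-s^{2}/2}$:
\begin{align*}
  \min_{e\in T}\norm{Ze}&\geq\Lambda,&
  \max_{e\in T}\ip{\xi}{Ze}&\leq\norm{\xi}(w+s),\\
  \norm{\xi}&\leq\sqrt n+s,&
  \norm{Z(\as-\alpha')}&\leq\eps(\sqrt n+s).
\end{align*}
The first uses \eqref{eq:mesh}. The second uses that $Z^{\mathsf T}\xi/\norm{\xi}$
is standard Gaussian. Suppose that all four hold. Since $s<\sqrt n$, we get
$R_{n}(\alpha')\leq4(\sigma+\eps)^{2}$. For $\alpha\in\alpha'+\R_{+}T$, put
$x=\norm{Z(\alpha-\alpha')}$, so that $x\geq\Lambda\norm{\alpha-\alpha'}$. The
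inequality $O_{n}(\alpha,\alpha')\leq\gamma^{2}$ reads
\[
  x^{2}\leq\ip{\sigma\xi+Z(\as-\alpha')}{Z(\alpha-\alpha')}+n\gamma^{2}/2.
\]
The inner product is at most $Ax$, where
$A=\sigma(\sqrt n+s)(w+s)/\Lambda+2\eps\sqrt n$. Hence $x\leq A+\gamma\sqrt n$.
Dividing by $\Lambda$ gives the claim.
\end{proof}

\section{Table of Notation}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$n$, $N$ & Sample sizes for mirror descent and for explicit regularization.\\
$Z$, $\sigma$ & Design matrix and noise level.\\
$\as$, $\Theta$ & Target and class of targets.\\
$\psi$, $\alpha_{0}$, $\eta$ & Mirror map, initialization and step-size.\\
$\MZ$ & Points whose dual displacement from $\alpha_{0}$ is in the row space of $Z$.\\
$\varphi$, $\varphi_{\eps}$ & $D_{\psi}(\cdot,\alpha_{0})$ and its minimum over balls of radius $\eps$.\\
$O_{n}(\alpha,\alpha')$ & The quantity bounded in the offset condition.\\
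$\inr_{Z}(T)$ & $\min_{\norm{a}=1}\max_{v\in T}\ip{a}{Zv}$.\\
$w(T)$, $W_{n}(T)$ & Gaussian width and its version penalized by $\sqrt n\norm{v}$.\\
$C(S,\alpha)$, $\delta(C)$ & Cone generated by $S-\alpha$, and statistical dimension.\\
$\ds(\Theta)$ & Conic degeneracy of $\Theta$.\\
$\delta_{\nu}$ & Threshold on $n/d$ for i.i.d.\ entries with law $\nu$.\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
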